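# The Lifshitz Law for the 4-Cycle Markov Chain on Even Subgraphs of the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-temperature expansion of the Ising model gives weight $\lambda^{|X|}$ to each even subgraph $X$ of a graph. Streib and Streib proposed sampling from this distribution by adding cycles from a fixed basis, and showed that many choices of basis lead to exponential mixing time when $\lambda$ is small. We study the chain that adds a random 4-cycle of the $d$-dimensional grid with side $s$ and $n=s^d$ vertices, without periodic boundary conditions.

For every fixed $d\ge2$ and every fixed $\lambda$ below the critical value $\lambda_c(d)$, we prove that the worst-case mixing time is $n\,s^{2+o(1)}$. This is the time scale predicted for loops that shrink under their own curvature, known as the Lifshitz law. For $d=3$ it gives the mixing time of Ising lattice gauge theory in a box with frozen boundary, throughout the deconfined phase. It also yields, in every dimension, a cycle basis whose chain is rapidly mixing for all $\lambda<\lambda_c(d)$. The proof uses no monotonicity of the dynamics. It rests on an approximate conservation law for the number of long strands that cross a hyperplane.

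## 1 Introduction

Jerrum and Sinclair [17] approximate the partition function of the ferromagnetic Ising model by a Markov chain that is allowed to create vertices of odd degree. Streib and Streib [26] asked whether one can work with even subgraphs alone, and introduced chains that add elements of a cycle basis. For small $\lambda$ they proved exponential lower bounds for all fundamental bases of grids and for all bases of the two-dimensional torus. They suggested that allowing additional short cycles might produce a fast chain.

The obvious candidate allows every 4-cycle. The obstacle to analyzing it is a long loop. On short scales such a loop looks straight, so local moves have almost no incentive to shorten it. Following Lifshitz [19], one expects it to shrink by curvature and disappear after about $s^2$ sweeps.

In two dimensions the chain is Glauber dynamics for the low-temperature Ising model with plus boundary. The Lifshitz law is known there at zero temperature [18]. At positive temperature, Bodineau and Martinelli [5] proved a lower bound of the predicted order, up to logarithms, on the inverse log-Sobolev constant. Upper bounds on the mixing time went from subexponential [23] to quasi-polynomial [20]. Recently Ganguly and Gheissari [11] obtained a polynomial bound whose degree depends on the temperature. These upper bounds rely on monotonicity and censoring.

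For $d\ge3$ a loop has no inside, and those tools are unavailable. The case $d=3$ is the dynamics of Wegner's gauge theory [27]. Huijben, Patel and Regts [15] proved rapid mixing for chains of this type when $\lambda$ is close to $1$. Bergamaschi, Gheissari and Liu [4] treat related loop systems at sufficiently low temperature, started from a ground state. On the torus, the gauge dynamics is exponentially slow at low temperature [22, 25]. We know of no published polynomial bound from a worst-case start for $d\geq 3$ and fixed small $\lambda$.

In this paper we determine the mixing time, up to a factor $s^{o(1)}$, in every dimension $d\ge 2$ and for every $\lambda<\lambda_c(d)$.

Section 2 collects background, and Section 3 states the results. Section 4 shows how 4-cycle moves can simulate moves of odd vertices. Section 5 proves the conservation law. Sections 6 and 7 give the upper and lower bounds, and Section 8 lists what remains open.

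## 2 Preliminaries

Let $G=G_d(s)$ be the grid on $\{0,\dots,s-1\}^d$, with edge set $E$ and $n=s^d$ vertices. We write $|x|$ for the maximum norm, and $B(x,r)$ for the set of vertices of $G$ within distance $r$ of $x$ in this norm. Subgraphs are identified with their edge sets, and $\oplus$ is symmetric difference. The set of odd-degree vertices of $X$ is $\partial X$. When describing such sets, we read $\{x,x\}$ as $\emptyset$.

### 2.1 The Ising model

Let $\beta_c(d)$ be the critical inverse temperature of the Ising model on $\mathbb Z^d$, and let $\lambda_c(d)=\tanh\beta_c(d)$. Throughout, $d\ge2$ and $\lambda=\tanh\beta\in(0,\lambda_c(d))$ are fixed. Constants may depend on both.

For a finite graph $H$, let $Z_H=\sum_{\partial X=\emptyset}\lambda^{|X|}$ and $w_H(X)=\lambda^{|X|}/Z_H$. The high-temperature expansion reads
$$\sum_{\partial X=S}w_H(X)=\langle\sigma_S\rangle_H,$$
where $\sigma_S=\prod_{x\in S}\sigma_x$ and the expectation is in the zero-field Ising model on $H$. By Griffiths' inequalities, these correlations increase with $H$ and satisfy $\langle\sigma_{S\oplus T}\rangle_H\ge\langle\sigma_S\rangle_H\langle\sigma_T\rangle_H$. We write $w=w_G$. Its restriction $\pi$ to the even subgraphs is the distribution we wish to sample.

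We use two standard couplings [13, 14].

- Draw $X$ from $\pi$ and add each edge independently with probability $\lambda$. The result $\omega$ has the free random-cluster law $\phi$ with $q=2$. Given $\omega$, the subgraph $X$ is uniform among the even subgraphs of $\omega$.
- Alternatively, draw Ising spins and keep each edge with equal spins independently with probability $1-e^{-2\beta}$. This also has law $\phi$, and $x$ is joined to $y$ with probability $\langle\sigma_x\sigma_y\rangle_G$.

The following known results hold for every $\beta<\beta_c(d)$.

**Theorem 2.1.**

1. ([2]; [6, Theorems A and B].) *There is a norm $\xi$ on $\mathbb R^d$, with strictly convex unit ball, such that $e^{-\xi(x)-o(|x|)}\le\langle\sigma_0\sigma_x\rangle_{\mathbb Z^d}\le e^{-\xi(x)}$.*
2. ([3, Theorem 1.1].) *The Ising measure on $G$ satisfies $\operatorname{Ent}(h^2)\le C\sum_x\langle(h(\sigma)-h(\sigma^x))^2\rangle_G$, with $C$ independent of $s$. Here $\sigma^x$ is $\sigma$ with the spin at $x$ reversed, and $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb E F\log\mathbb E F$.*
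3. ([16].) *In the free random-cluster model on any finite subgraph of $\mathbb Z^d$, the cluster of a given vertex has at least $k$ vertices with probability at most $Ce^{-ck}$.*

Fix $c_0,C_0>0$ with $c_0|x|\le\xi(x)\le C_0|x|$, and set $\Delta(x,y)=\xi(x)+\xi(y)-\xi(x+y)$. For each $\theta>0$ there is $\kappa(\theta)>0$ such that
$$\Delta(x,y)\ge\kappa(\theta)\min(|x|,|y|)\quad\text{if the angle between $x$ and $y$ is at least }\theta.\tag{2.1}$$
Indeed, lengthening either vector does not decrease $\Delta$. So we may take $|x|=|y|=1$ and use strict convexity and compactness.

**Lemma 2.1.** *If $H$ is a box with all sides between $R$ and $2R$, then $\langle\sigma_p\sigma_q\rangle_H\ge e^{-\xi(p-q)-o(R)}$ as $R\to\infty$, uniformly over $p,q\in H$.*

*Proof.* Fix $\eta>0$. Choose $M\ge1/\eta$ so that $\langle\sigma_0\sigma_x\rangle_{\mathbb Z^d}\ge2e^{-\xi(x)-\eta M}$ whenever $|x|\le M$. Choose $M'$ so that the same bound, without the factor $2$, holds in $[-M',M']^d$.

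Move $p$ and $q$ to distance $M'+1$ from the boundary of $H$ by $O(M')$ unit steps. Each unit step has correlation at least $\lambda$. Join the resulting points by $O(R/M)$ steps of length at most $M$, through lattice points within distance $1$ of the segment between them. Griffiths' inequalities give $-\log\langle\sigma_p\sigma_q\rangle_H\le\xi(p-q)+O(\eta R+M')$. ∎

### 2.2 Cycle bases

The even subgraphs of $G$ form a vector space $\mathcal E$ over $\mathbb F_2$. We call a 4-cycle a *plaquette*, and write $\mathcal P$ for the set of plaquettes of $G$. The plaquettes of any box span its cycle space. They are linearly dependent when $d\ge3$.

Let $\mathcal B_0$ consist of the plaquettes, in coordinate directions $i<j$, on which $x_k=0$ for every $k>j$. We check in Section 6 that $\mathcal B_0$ is a basis of $\mathcal E$.

### 2.3 Markov chains

The mixing time $\tau$ is the number of steps needed to come within total variation distance $1/4$ of stationarity from the worst starting state.

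**Theorem 2.2** ([9]). *Suppose a transition matrix $\mathsf P$ is reversible for $\pi$ and has all holding probabilities at least $1/2$. If*
$$\operatorname{Ent}_\pi(f^2)\le A\sum_{X,Y}\pi(X)\mathsf P(X,Y)(f(X)-f(Y))^2$$
*for all $f$, then $\tau=O\big(A(1+\log\log(1/\min_X\pi(X)))\big)$.*

For $f:\mathcal E\to\mathbb R$, put
$$\nabla_Pf(X)=f(X\oplus P)-f(X),\qquad D(f)=\sum_{P\in\mathcal P}\pi\big((\nabla_Pf)^2\big).$$
Let $D_o(f)$ be the part of this sum over plaquettes within distance $\log^2n$ of the vertex $o$.

We write $A\lesssim A'$ for $A\le n^{o(1)}A'$, uniformly over functions, vertices and edge sets. The $o(1)$ may depend on fixed constants, including those hidden in distances of order $O(\log n)$. For example, $\sum_oD_o(f)\lesssim D(f)$.

## 3 Algorithm and Results

### 3.1 The 4-cycle Markov chain

For a spanning set $\mathcal B$ of $\mathcal E$, the chain of [26] is as follows.

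> **Algorithm 1: one step of $\mathcal M(\mathcal B)$ from $X\in\mathcal E$.**
> Draw a uniform element $P$ of $\mathcal B$.
> Replace $X$ by $X\oplus P$ with probability $\frac12\min\{1,\lambda^{|X\oplus P|-|X|}\}$.

The chain $\mathcal M(\mathcal P)$ is the image of a spin dynamics. Put a spin $\varsigma_P=\pm1$ on each plaquette, and let $X(\varsigma)$ be the sum of the plaquettes with spin $-1$. Give $\varsigma$ weight $\lambda^{|X(\varsigma)|}$. Let $\mathcal M_{\rm spin}$ be the lazy single-spin Metropolis chain for this measure, and write $\lambda=e^{-2\beta^*}$.

For $d=2$ this is the Ising model with plus boundary at inverse temperature $\beta^*$. For $d=3$ it is Ising gauge theory on the dual lattice, with all links not dual to a plaquette of $G$ frozen to $+1$. By duality [27], the condition $\lambda<\lambda_c(d)$ describes the whole low-temperature phase in the first case and the whole deconfined phase in the second.

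### 3.2 Our results

**Theorem 3.1.** *Fix $d\ge2$ and $0<\lambda<\lambda_c(d)$. As $s\to\infty$, the mixing time of $\mathcal M(\mathcal P)$ on $G_d(s)$ satisfies*
$$\Omega\big(ns^2/\log^{10}n\big)\le\tau\le n\,s^{2+o(1)}.$$
*The same bounds hold for $\mathcal M_{\rm spin}$.*

The upper bound comes from a log-Sobolev inequality.

**Theorem 3.2.** *Fix $d\ge2$ and $0<\lambda<\lambda_c(d)$. Every $f:\mathcal E\to\mathbb R$ satisfies $\operatorname{Ent}_\pi(f^2)\le s^{2+o(1)}D(f)$.*

**Corollary 3.1.** *Fix $d\ge2$ and $0<\lambda<\lambda_c(d)$. The cycle basis chain $\mathcal M(\mathcal B_0)$ on $G_d(s)$ has mixing time at most $n\,s^{d+1+o(1)}$.*

### 3.3 Techniques and consequences

Think of $f^2\pi$ as the current law of the chain. The main task is to show that if $D(f)$ is small, then this law has few long strands.

We cut a piece of length $O(\log n)$ out of a strand, leaving a gap. We then slide the gap along the strand. Edges removed at the front are stored in an auxiliary configuration and put back, translated, at the rear. Translation invariance makes this preserve weight exactly.

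The gap cannot slide forever in a box, so the strand must eventually turn. By (2.1), states in which it has turned have negligible weight. The only remaining error is the variation of $f$ along the way. Summing it over $s$ hyperplanes shows that each is crossed by at most about $sD(f)$ strands. Their total length is therefore at most about $s^2D(f)$.

Several ingredients are borrowed. Exchanging a path between two configurations is the switching lemma [12, 1]. Doing so one edge at a time is the idea behind the canonical paths of [17, 7]. Transporting length along a strand is reminiscent of reptation in polymer physics [8]. Both [11] and this paper use Ornstein–Zernike theory at scale $\log n$, but we need only Theorem 2.1(1), and we use no recursion over scales.

## 4 Odd Vertices

### 4.1 Coarse functions

Let $R=\lceil(\log n)^{1/(2d)}\rceil$, so that $R\to\infty$ and $e^{O(R^d)}=n^{o(1)}$. Partition each axis into intervals with lengths between $R$ and $2R$. Products of these intervals are *cells*, and edges between different cells are *connectors*. A function of an edge set is *coarse* if it depends only on which connectors are present.

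**Lemma 4.1.** *For $f\ge0$, let $\bar f=\pi(f^2\mid\text{connectors})^{1/2}$. Then $\operatorname{Ent}_\pi(f^2)-\operatorname{Ent}_\pi(\bar f^2)\lesssim D(f)$ and $D(\bar f)\lesssim D(f)$.*

*Proof.* The difference of entropies is the mean conditional entropy given the connectors. Under this conditioning the cells are independent. Each cell has $e^{O(R^d)}$ states, each of probability at least $e^{-O(R^d)}$, and its own plaquettes connect these states. Each cell therefore satisfies a log-Sobolev inequality with constant $e^{O(R^d)}$. Tensorization gives the first claim.

For the second, fix $P$, and let $H$ be the box formed by the cells that meet $P$. Consider the conditional laws given the connectors of $X$ and of $X\oplus P$. They agree outside $H$, so they have a coupling $(X_1,X_2)$ in which $X_1\oplus X_2$ is an even subgraph of $H$. By Minkowski's inequality,
$$\pi\big((\nabla_P\bar f)^2\big)\le\mathbb E\,(f(X_1)-f(X_2))^2\le\sum_{\gamma}\pi\big((f(X)-f(X\oplus\gamma))^2\big),$$
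where $\gamma$ ranges over the even subgraphs of $H$. Write each $\gamma$ as a sum of plaquettes of $H$. Changes inside $H$ alter weights by a factor $e^{O(R^d)}$, so the right side is at most $e^{O(R^d)}\sum_{P'\subseteq H}\pi((\nabla_{P'}f)^2)$. Now sum over $P$. ∎

**From here through Lemma 6.2, $f$ is coarse and nonnegative, and $\pi(f^2)=1$.** We abbreviate $D=D(f)$ and $D_o=D_o(f)$.

### 4.2 Closing a gap

For $\gamma\subseteq E$, let $\operatorname{cost}(\gamma)$ be the least $c$ such that
$$\sum_{\partial W=S\oplus\partial\gamma}w(W)\,g(W\oplus\gamma)\le e^{c}\sum_{\partial W=S}w(W)\,g(W)$$
for every vertex set $S$ and every coarse $g\ge0$. Cost is subadditive under $\oplus$, because $W\mapsto g(W\oplus\gamma)$ is again coarse. A single edge has cost at most $\log(1/\lambda)$.

Suppose $\gamma$ is a path from $p$ to $q$ inside one cell $H$. Then $g(W\oplus\gamma)=g(W)$. Once the connectors are fixed, both sums factor over cells, and only the factors for $H$ differ. These are proportional to $\langle\sigma_{A\oplus\{p,q\}}\rangle_H$ and $\langle\sigma_A\rangle_H$ for some $A$. Griffiths' inequality and Lemma 2.1 give
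$$\operatorname{cost}(\gamma)\le-\log\langle\sigma_p\sigma_q\rangle_H\le\xi(p-q)+o(R).$$

For each pair $u,v$, fix a path $[u,v]=[v,u]$ that is monotone in every coordinate and stays within distance $O(1)$ of the segment $uv$. Let $[u,u]=\emptyset$. If $|u-v|=O(\log n)$, this path meets $O(\log n/R)$ cells, each in a subpath. By subadditivity, its portion between any two of its vertices $p,q$ has
$$\operatorname{cost}\le\xi(p-q)+o(\log n).\tag{4.1}$$

For $\partial W=\partial\gamma$, define $f_\gamma(W)=f(W\oplus\gamma)$. For a function $g$ on $\{W:\partial W=S\}$, let $\|g\|^2=\sum_Ww(W)g(W)^2$. Finally, set
$$Q(u,v)=\|f_{[u,v]}\|^2.$$

**Lemma 4.2.** *Let $\Gamma\subseteq E$, and let $u,v,v',a$ lie within distance $O(\log n)$ of $o$, with $v'$ adjacent to $v$. Then*

(a) $\|f_{\Gamma\oplus[u,v]}\|^2\lesssim e^{\operatorname{cost}(\Gamma)+\xi(v-u)}$. *In particular,* $Q(u,v)\lesssim e^{\xi(v-u)}$.

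(b) $\|f_{\Gamma\oplus[u,v]}-f_{\Gamma\oplus[u,v']\oplus\{vv'\}}\|^2\lesssim e^{\operatorname{cost}(\Gamma)+\xi(v-u)}D_o$.

(c) $\|f_{[u,a]\oplus[a,v]}-f_{[u,v]}\|^2\lesssim e^{\xi(a-u)+\xi(v-a)}D_o$.

*Proof.* Apply the definition of cost with $S=\emptyset$. Taking $g=f^2$ gives (a). Taking $g=(\nabla_Pf)^2$ gives
$$\|f_\gamma-f_{\gamma\oplus P}\|^2\le e^{\operatorname{cost}(\gamma)}\pi\big((\nabla_Pf)^2\big).\tag{4.2}$$

For (b), number the vertices of $[u,v]$ and $[u,v']$ from $u$, repeating the last vertex of the shorter path. Their $i$th vertices are at distance $O(1)$. Let $\gamma_i$ be the sum of the first $i$ steps of $[u,v']$, a shortest path between the two $i$th vertices, and the rest of $[u,v]$.

This sequence runs from $[u,v]$ to $[u,v']\oplus\{vv'\}$. By (4.1), every term has cost at most $\xi(v-u)+o(\log n)$. Consecutive terms differ by an even subgraph of a bounded box, hence by $O(1)$ plaquettes. Apply (4.2) to these $O(\log n)$ plaquette moves and use the triangle inequality.

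For (c), move $a$ to $u$ along $[u,a]$. A step from $p$ to $p'$ is made in two stages:
$$[u,p]\oplus[p,v]\ \longrightarrow\ [u,p']\oplus\{pp'\}\oplus[p,v]\ \longrightarrow\ [u,p']\oplus[p',v].$$
Each stage is covered by (b), and $\xi(p-u)+\xi(v-p)\le\xi(a-u)+\xi(v-a)+O(1)$. ∎

### 4.3 Switching

Let $H\subseteq G$ be a box, and let $W\subseteq E$ and $Y\subseteq E(H)$. Form $U$ from $(W\cup Y)\cap E(H)$ by adding each edge of $H$ independently with probability $\lambda^2$. We call $(W,Y,U)$ an *overlay in $H$*, and give it weight
$$m(W,Y,U)=w(W)\,w_H(Y)\,\Pr(U\mid W,Y).$$

Up to normalization, an edge of $U$ contributes $\lambda$ to $m$ if it lies in exactly one of $W,Y$. It contributes $\lambda^2$ if it lies in both or in neither. Hence, for $\gamma\subseteq U$, the *switch*
$$(W,Y,U)\mapsto(W\oplus\gamma,Y\oplus\gamma,U)$$
preserves $m$. It also preserves $U$ and $W\oplus Y$. Call an event, or a rule for choosing $\gamma$, *invariant* if it depends only on these two sets.

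As a first application,
$$\sum\{w_H(Y):\ \partial Y=\{x,y\},\ x\text{ is joined to }p\text{ in }Y\}\le e^{-\xi(p-x)-\xi(y-p)}.\tag{4.3}$$
To see this, overlay $Y$ with an even $W$ and switch along a path from $x$ to $p$ chosen as a function of $U$. This map is injective, and its image has $\partial W=\{x,p\}$ and $\partial Y=\{p,y\}$.

Given $H$ and $\Gamma\subseteq E$, let $\mathcal T_{xy}$ be the set of overlays with $\partial Y=\{x,y\}$ and $\partial W=\partial\Gamma\oplus\{x,y\}$. Note that $\mathcal T_{xx}$ does not depend on $x$.

**Lemma 4.3.** *Let $A$ be an invariant event. On $A$, let $\gamma\subseteq U$ be an invariant choice of trail from $y$ to $y'$, possibly closed. Suppose $x$ and all these trails lie within distance $O(\log n)$ of $o$. Then switching is a weight-preserving bijection from $\mathcal T_{xy}\cap A$ to $\mathcal T_{xy'}\cap A$, and*
$$\sum_{\mathcal T_{xy}\cap A}m\,\big(f_{\Gamma\oplus[x,y]}(W)-f_{\Gamma\oplus[x,y']}(W\oplus\gamma)\big)^2\lesssim e^{\operatorname{cost}(\Gamma)}D_o.$$

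*Proof.* By invariance, the switch is its own inverse. Perform it one edge at a time. Only polylogarithmically many edges can occur, so by Cauchy–Schwarz it suffices to bound the contribution of a single oriented edge $qq'$.

On overlays whose trail uses $qq'$, switching the part of the trail before this edge is a weight-preserving injection into $\mathcal T_{xq}$. Summing over $Y$ and $U$ in the image bounds the contribution by
$$\langle\sigma_x\sigma_q\rangle_H\,\|f_{\Gamma\oplus[x,q]}-f_{\Gamma\oplus[x,q']\oplus\{qq'\}}\|^2.$$
The first factor is at most $e^{-\xi(q-x)}$. It cancels the factor $e^{\xi(q-x)}$ from Lemma 4.2(b). ∎

## 5 Long Strands

Informally, $e^{-\xi(x)}Q(u,u+x)$ measures the chance under $f^2\pi$ that a strand passes both $u$ and $u+x$. We set it to zero if either point is outside $G$.

**Proposition 5.1.** *For every $\varepsilon\in(0,1)$ and every sufficiently large constant $K$, the following holds with $L=\lceil K\log n\rceil$. If $x\in\mathbb Z^d$ and $|x|=L$, then*
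$$\sum_ue^{-\xi(x)}Q(u,u+x)\lesssim n^{2C_0\varepsilon}s^2\,(D+n^{-11}).$$

The proof occupies this section. After permuting and reflecting the axes, we may assume that $x_1=L$ and all $x_j\ge0$. The *height* of a vertex is its first coordinate.

### 5.1 Choosing the translation

We will translate strands by a vector $z$ nearly parallel to $x$. A strand may run along a face of $G$, so the small coordinates of $z$ must vanish exactly.

Set $\delta_1=1/2$. For $k=1,\dots,d$, define in turn
$$\theta_k=\frac{c_0\delta_k}{800\,C_0},\qquad K_k=\frac{12+2C_0}{\kappa\big(\theta_k/(10\sqrt d)\big)},\qquad\delta_{k+1}=\min\{\delta_k/2,\ \varepsilon/K_k\}.$$
The constant $K\ge2\max_kK_k$ is chosen afterwards. Every later requirement that $K$ be large depends only on $d,\lambda$ and these constants.

One of the $d$ intervals $(\delta_{k+1},\delta_k]$ contains none of the $d-1$ numbers $x_j/L$ with $j\ge2$. Fix such a $k$, and put $\alpha=K_k\log n/L\le1/2$. Define
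$$z_j=\begin{cases}\lfloor\alpha x_j\rfloor&\text{if }x_j>\delta_kL,\\0&\text{otherwise,}\end{cases}\qquad b=x-z,\qquad r=\Big\lfloor\frac{\delta_kL}{100}\Big\rfloor,\qquad t=\frac{c_0r}{4C_0}.$$
For large $n$,
$$|z-\alpha x|\le\varepsilon\log n,\qquad b_1\ge L/2,\qquad\theta_kL\le t\le r/4.\tag{5.1}$$

**Lemma 5.1.** *If $b'_1\in\{b_1,b_1+1\}$, $|b'|\le2L$ and $|b'-b|>t$, then $\Delta(z,b')\ge12\log n$.*

*Proof.* For large $K$, the vector $b'-(1-\alpha)x$ has norm at least $t/2$. Its first coordinate has absolute value at most $2$. Since $x_1=|x|$, its distance from the line $\mathbb Rx$ is at least $t/5$. The angle between $b'$ and $x$ is therefore at least $\theta_k/(10\sqrt d)$.

By (2.1), $\Delta(\alpha x,b')\ge(12+2C_0)\log n$. Replacing $\alpha x$ by $z$ changes $\Delta$ by at most $2C_0\log n$. ∎

Let $H=G\cap(G+z)$, so that both $H$ and $H-z$ are boxes in $G$. Call a pair $a,v\in H$ *admissible* if $|v-a-b|\le3t$, and *safe* if $|v-a-b|\le t$. We always write $u=a-z$. For admissible pairs,
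$$B(v,r)\subseteq H.\tag{5.2}$$
Indeed, if $z_j>0$ then $b_j\ge x_j/2\ge50r$, so $v_j\ge a_j+49r\ge z_j+49r$.

### 5.2 Counting each strand once

A strand may meet a hyperplane in several vertices, and we share one unit of mass among them. Given $U$ and a vertex $y$, define:

- $N(y)$, the number of vertices at height $y_1$ joined to $y$ in $U$ within $B(y,3r)$, including $y$;
- $\mathcal N(y)$, the set of vertices at height $y_1$ or $y_1+1$ joined to $y$ in $U$ within $B(y,9r)$;
- $\mathcal N^+(y)$, the part of $\mathcal N(y)$ at height $y_1+1$.

Call $y$ *regular* if $\mathcal N^+(y)\neq\emptyset$, and every $p\in\mathcal N(y)$ satisfies $|p-y|\le2t$ and is joined to $y$ in $U$ within $B(y,r)$.

**Lemma 5.2.** *For every regular $y$,*
$$\sum_{y'\in\mathcal N^+(y)}\frac1{N(y')}=1.$$
*For every $y'$,*
$$\sum_{y\text{ regular}:\ y'\in\mathcal N^+(y)}\frac1{N(y)}\le1.$$

*Proof.* Let $y$ be regular and $p\in\mathcal N(y)$. Since $B(y,r)\subseteq B(p,3r)\subseteq B(y,9r)$, the vertices counted by $N(p)$ are exactly the members of $\mathcal N(y)$ at the height of $p$. This proves the identity.

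For the inequality, fix one vertex $y$ occurring in the sum. Any other is joined to $y$ through $y'$ within $B(y,3r)$. So there are at most $N(y)$ terms, and each equals $1/N(y)$. ∎

For an admissible pair $(a,v)$, consider $W\subseteq E$ and $Y\subseteq E(H)$ with
$$\partial W=\{u,v\},\qquad\partial Y=\{a,v\}.$$
The *front overlay* is the overlay of $W$ and $Y$ in $H$. The *rear overlay* is the overlay of $W$ and the translate $Y-z$ in $H-z$. Note that $w_{H-z}(Y-z)=w_H(Y)$.

Given $W$ and $Y$, let $\chi^+$ be the mean of $1/N(v)$ in the front overlay. Let $\chi^-$ be the mean of $1/N(u)$ in the rear overlay. Define the *flux*
$$J(i,j)=e^{-\xi(z)}\sum_{\substack{(a,v)\text{ admissible}\\a_1=i,\ v_1=j}}\ \sum_{W,Y}w(W)\,w_H(Y)\,\chi^-\chi^+\,f_{[u,v]}(W)^2.$$

### 5.3 Conservation of flux

**Lemma 5.3.** *For $j=i+b_1$,*
$$\sqrt{J(i,j)}\le\sqrt{J(i,j+1)}+e_i,\qquad\sqrt{J(i,j+1)}\le\sqrt{J(i+1,j+1)}+e_i,$$
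*where $e_i^2\lesssim\sum_{a\in H:\,a_1=i}(D_a+n^{-12})$.*

The coefficient of the flux on each right side is exactly $1$. This is what allows us to iterate the lemma $s$ times.

*Proof.* We first move the front. Fix $a$, and use front overlays with $\Gamma=[u,a]$. The overlays belonging to $(a,v)$ then form $\mathcal T_{av}$. For an invariant event $A$, put
$$M_y(A)=e^{-\xi(z)}\sum_{\mathcal T_{ay}\cap A}m\,f_{[u,y]}(W)^2.$$
For $|y-a|=O(\log n)$, Lemma 4.2(a) gives
$$M_y(A)\le e^{-\xi(z)-\xi(y-a)}Q(u,y)\lesssim e^{-\Delta(z,\,y-a)}.\tag{5.3}$$
For a switch from $y$ to $y'$ as in Lemma 4.3, we have
$$e^{-\xi(z)}\sum_{\mathcal T_{ay}\cap A}m\,\big(f_{[u,y]}(W)-f_{[u,y']}(W\oplus\gamma)\big)^2\lesssim D_a.\tag{5.4}$$
This follows from Lemma 4.3 and (4.1), after using Lemma 4.2(c) at each end to replace the two-segment path through $a$ by the direct one. In particular, $M_y(A)\lesssim M_{y'}(A)+D_a$.

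Expand $\chi^+$ as a sum over $U$, and write $J(i,j)=J_{\rm good}+J_{\rm bad}$. Here $J_{\rm good}$ contains the terms in which $(a,v)$ is safe and $v$ is regular.

*Good terms.* By the identity in Lemma 5.2, we may split each term among the vertices $v'\in\mathcal N^+(v)$. Each part then has coefficient
$$\frac{e^{-\xi(z)}\,m\,\chi^-}{N(v)N(v')}.$$
Switch along a path from $v$ to $v'$ in $U$ within $B(v,r)$, chosen as a function of $(U,v,v')$. The new pair $(a,v')$ is admissible.

The switch changes edges only at heights at least $j-r$, whereas $\chi^-$ depends only on heights at most $i+3r$. So the coefficient is unchanged. For a fixed resulting overlay and fixed $v'$, the inequality in Lemma 5.2 bounds the sum of $1/N(v)$ over its preimages by $1$.

Consequently, if $f_{[u,v]}(W)$ is replaced by $f_{[u,v']}(W\oplus\gamma)$ in every part, the total is at most $J(i,j+1)$. Each $a$ has only polylogarithmically many pairs $(v,v')$. Minkowski's inequality and (5.4) therefore give
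$$\sqrt{J_{\rm good}}\le\sqrt{J(i,j+1)}+\Big(n^{o(1)}\sum_{a_1=i}D_a\Big)^{1/2}.$$

*Bad terms.* Drop the factors $\chi^-$ and $1/N(v)$, which are at most $1$. It suffices to prove $M_v(A)\lesssim D_a+n^{-12}$ for each admissible pair and each of the four events $A$ below. A vertex $p$ appearing in an event can be fixed at a polylogarithmic cost.

*Case 1: the pair is not safe.* Apply (5.3) and Lemma 5.1.

*Case 2: the pair is safe, and some $p\in\mathcal N(v)$ has $|p-v|>2t$.* Switching from $v$ to $p$ gives $M_v(A)\lesssim M_p(A)+D_a$. Since $|p-a-b|>t$, we can again apply (5.3) and Lemma 5.1.

*Case 3: some $p\in\mathcal N(v)$ with $|p-v|\le2t$ is not joined to $v$ within $B(v,r)$.* Let $C_1=\lceil3C_0/c_0\rceil$. Suppose first that $U$ does not join $a$ to $v$ within $B(a,C_1L)$. Then $Y$ joins $a$ to distance $C_1L$. By (4.3) and Lemma 4.2(a), such terms contribute
$$\lesssim e^{-c_0C_1L}\,e^{-\xi(z)}Q(u,v)\lesssim e^{-3C_0L+\xi(v-a)}\le n^{-12}.$$

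On the remaining terms, switch from $v$ back to $a$, arriving in $\mathcal T_{aa}=\mathcal T_{vv}$. Then switch from $v$ to $p$, arriving in $\mathcal T_{vp}$. By (5.4) and Lemma 4.3, the errors contribute $\lesssim D_a$.

The set $U$ has not changed, and now $\partial Y=\{v,p\}$. Thus $Y\subseteq U$ contains a path from $v$ to $p$, and this path must leave $B(v,r)$. By (4.3), the total weight of such $Y$ is $\lesssim e^{-c_0r}$. For large $K$, the remaining contribution is therefore
$$\lesssim e^{-c_0r}\,e^{-\xi(z)}\|f_{\Gamma\oplus[v,p]}\|^2\lesssim e^{-c_0r+2C_0t}=e^{-c_0r/2}\le n^{-12}.$$

*Case 4: $\mathcal N^+(v)=\emptyset$.* The graph $W$ contains a path from $v$ to $u$. Follow it until it first reaches a vertex $p$ with $|p-v|=r$. By (5.2), this portion lies in $U$, so $p_1\le v_1$.

Sum out $Y$ and $U$. Since $\xi(z)+\xi(v-a)\ge\xi(v-u)$, the contribution for a given $p$ is at most
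$$e^{-\xi(v-u)}\sum\{w(W)f_{[u,v]}(W)^2:\ W\text{ joins $v$ to $p$ within }B(v,r)\}.$$
Overlay $W$ with a new even subgraph of $G$. Apply Lemma 4.3 with $\Gamma=[u,v]$ to switch from $\mathcal T_{vv}$ to $\mathcal T_{vp}$, and then apply Lemma 4.2(c). The last display is
$$\lesssim D_a+e^{-\xi(v-u)-\xi(p-v)}Q(u,p)\lesssim D_a+e^{-\Delta(v-u,\,p-v)}.$$
We have $(v-u)_1=L$, $|v-u|\le2L$ and $(p-v)_1\le0$. The angle between $v-u$ and $p-v$ is thus at least $1/(4\sqrt d)$. By (2.1), $\Delta(v-u,p-v)\ge\kappa(1/(4\sqrt d))\,r\ge12\log n$ for large $K$.

This proves the first inequality.

*Moving the rear.* Now $v_1-a_1=b_1+1$. Fix $v$, and use rear overlays with $\Gamma=[v,v-z]$. Since $\partial(Y-z)=\{v-z,u\}$, these overlays form $\mathcal T_{v-z,\,u}$. The vertices $v,\ v-z,\ u$ play the roles previously played by $u,\ a,\ v$, respectively.

A switch from $u$ to $u'$ replaces $a$ by $a'=u'+z\in H$. Estimate (5.4) holds as before, and the right side of (5.3) becomes $e^{-\Delta(z,\,v-a')}$. For $u'\in\mathcal N(u)$, the vector $v-a'$ has first coordinate $b_1$ or $b_1+1$, so Lemma 5.1 applies. A switch within $B(u,r)$ changes $W$ and $Y$ only at heights at most $i+r$, so it preserves $\chi^+$. The treatment of good terms and of Cases 1–3 therefore carries over with these substitutions.

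Case 4 needs a separate argument. If $\mathcal N^+(u)=\emptyset$, then a path in $Y$ from $a$ to $v$ reaches some $p$ with $|p-a|=r$ and $p_1\le a_1$. By (4.3), the contribution is
$$\lesssim e^{-\xi(p-a)-\xi(v-p)}\,e^{-\xi(z)}Q(u,v)\lesssim e^{-\Delta(p-a,\,v-p)}.$$
Here $(v-p)_1\ge L/2$ and $|v-p|\le2L$. The angle is again at least $1/(4\sqrt d)$, and the last quantity is at most $n^{-12}$. ∎

*Proof of Proposition 5.1.* The flux $J(i,j)$ vanishes when $j\ge s$. Iterating Lemma 5.3 and applying Cauchy–Schwarz gives, for every $i$,
$$J(i,i+b_1)\le4s\sum_{i'}e_{i'}^2\lesssim s\,(D+n^{-11}).\tag{5.5}$$

Suppose $u$ and $v=u+x$ lie in $G$. Then $a=u+z$ and $v$ lie in $H$ and form an admissible pair. We have $\chi^\pm\ge(6r+1)^{-d}$. Lemma 2.1, applied in a sub-box of $H$, gives $\langle\sigma_a\sigma_v\rangle_H\ge e^{-\xi(b)-o(\log n)}$. By (5.1), $\xi(z)+\xi(b)\le\xi(x)+2C_0\varepsilon\log n$. Hence
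$$\sum_{u:\,u_1=h}e^{-\xi(x)}Q(u,u+x)\lesssim n^{2C_0\varepsilon}J(h+z_1,h+L).$$
Sum over the $s$ values of $h$ and use (5.5). ∎

## 6 The Upper Bound

### 6.1 From strands to entropy

Let $(X,\omega)$ be coupled as in Section 2.1. For an edge $e$, define
$$T_e=\max_\gamma\ \mathbb E\big(f(X)-f(X\oplus\gamma(\omega))\big)^2.$$
The maximum is over rules that assign to each $\omega$ either the empty set or a cycle of $\omega$ through $e$.

**Lemma 6.1.** $\operatorname{Ent}_\pi(f^2)\le C\sum_eT_e$.

*Proof.* Let $g(\omega)=\mathbb E[f^2\mid\omega]^{1/2}$. Then
$$\operatorname{Ent}_\pi(f^2)=\mathbb E\operatorname{Ent}(f^2\mid\omega)+\operatorname{Ent}_\phi(g^2).$$
Given $\omega$, the coordinates of $X$ in a fundamental cycle basis of $\omega$ are independent fair bits. The log-Sobolev inequality for the hypercube bounds the first term by $C\sum_eT_e$.

Write $\nabla_eg=g(\omega\cup e)-g(\omega\setminus e)$. We claim that
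$$\operatorname{Ent}_\phi(g^2)\le C\sum_e\phi\big((\nabla_eg)^2\big).\tag{6.1}$$
Couple $\omega$ with the spins $\sigma$, and let $h(\sigma)=\mathbb E[g^2\mid\sigma]^{1/2}$. Given $\sigma$, the edges are independent. So the mean conditional entropy of $g^2$ is bounded by the right side of (6.1).

For the remaining term $\operatorname{Ent}(h^2)$, use Theorem 2.1(2). The laws of $\omega$ given $\sigma$ and given $\sigma^x$ agree away from the edges at $x$. Let $\operatorname{osc}_xg$ be the oscillation of $g$ over the states of those edges. Minkowski's inequality gives
$$(h(\sigma)-h(\sigma^x))^2\le\mathbb E[(\operatorname{osc}_xg)^2\mid\sigma].$$
Changing one edge changes $\phi$ by a bounded factor, so $\phi((\operatorname{osc}_xg)^2)\le C\sum_{e\ni x}\phi((\nabla_eg)^2)$. This proves (6.1).

For the same reason, we lose only a constant by restricting the term for $e$ in (6.1) to $e\in\omega$. If $e$ is a bridge of $\omega$, then $\nabla_eg=0$. Otherwise, choose a cycle $\gamma$ of $\omega$ through $e$. Whichever of $X$ and $X\oplus\gamma$ avoids $e$ is a uniform even subgraph of $\omega\setminus e$. Hence $(\nabla_eg)^2\le\mathbb E[(f(X)-f(X\oplus\gamma))^2\mid\omega]$. ∎

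**Lemma 6.2.** *Let $L=\lceil K\log n\rceil$ with $K\ge12/c_0$, and let $o$ be an endpoint of $e$. Then*
$$T_e\lesssim D_o+n^{-12}+\sum_{u\in B(o,L)}\ \sum_{|x|=L}e^{-\xi(x)}Q(u,u+x).$$

*Proof.* Let $B=B(o,L)$. Take an overlay $(X,Y,U)$ in $G$ of two independent samples from $\pi$. Let $\mathcal K$ be the set of vertices joined to $B$ in $U$, and let $A$ be the event $\mathcal K\subseteq B(o,2L)$. Obtain $X',Y'$ by exchanging $X$ and $Y$ on all edges that meet $\mathcal K$. This is a measure-preserving switch. Put
$$I_1=\mathbb E\big[\mathbf 1_{A^c}f(X)^2\big],\qquad I_2=\mathbb E\big[\mathbf 1_A(f(X)-f(X'))^2\big].$$

If $A$ fails, some $u\in B$ is joined within $B(u,L)$ to some $u+x$ with $|x|=L$. By Lemma 4.3 with $\Gamma=\emptyset$, the quantity $I_1$ satisfies the bound claimed for $T_e$.

On $A$, perform the exchange one component of $X\oplus Y$ at a time, along a closed Euler trail based at the least vertex of the component. There are polylogarithmically many possible base vertices, and every partial exchange preserves the measure. Lemma 4.3 gives $I_2\lesssim D_o$.

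It remains to bound $T_e$ in terms of $I_1$ and $I_2$. For any rule $\gamma$, the pair $(X\oplus\gamma(\omega),\omega)$ has the same law as $(X,\omega)$.

*Cycles contained in $B$.* These contribute at most $4\,\mathbb E\operatorname{Var}(f\mid X\setminus E(B))$. The set $\mathcal K$ is determined by $U\setminus E(B)$. So $\mathbf 1_Af(X')$ is a function of $X\setminus E(B)$ and of randomness independent of $X$. Therefore
$$\mathbb E\operatorname{Var}(f\mid X\setminus E(B))\le\mathbb E\big(f(X)-\mathbf 1_Af(X')\big)^2=I_1+I_2.$$

*Cycles leaving $B$.* These contribute at most $4\,\mathbb E[f(X)^2\psi(X)]$, where $\psi(X)$ is the conditional probability that $\omega$ joins $o$ to distance $L$. The function $\psi$ depends only on edges of $B$, so $\psi(X)=\psi(Y')$. Since $X'$ and $Y'$ are independent with law $\pi$,
$$\mathbb E[f(X)^2\psi(X)]\le I_1+2I_2+2\,\mathbb E[f(X')^2\psi(Y')]=I_1+2I_2+2\pi(\psi).$$
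Finally, $\pi(\psi)\le\sum_{|x|=L}e^{-\xi(x)}\lesssim n^{-12}$. ∎

*Proof of Theorem 3.2.* For coarse $f\ge0$ with $\pi(f^2)=1$, Lemmas 6.1 and 6.2 and Proposition 5.1 give
$$\operatorname{Ent}_\pi(f^2)\lesssim n^{2C_0\varepsilon}\big(s^2D(f)+n^{-10}\big).$$
Fix $\eta>0$ and take $\varepsilon$ small. Apply Lemma 4.1 to $|f|$. For all large $s$ and every $f$, we obtain
$$\operatorname{Ent}_\pi(f^2)\le s^{2+\eta}D(f)+n^{-9}\pi(f^2).\tag{6.2}$$

We now remove the last term. If $\pi(g\ne0)\le1/2$, then $\operatorname{Ent}_\pi(g^2)\ge(\log2)\,\pi(g^2)$, so (6.2) gives $\pi(g^2)\le2s^{2+\eta}D(g)$. Apply this to the positive and negative parts of $f$ minus a median. It follows that $\operatorname{Var}_\pi(f)\le2s^{2+\eta}D(f)$.

Rothaus' inequality [24] states that $\operatorname{Ent}_\pi(f^2)\le\operatorname{Ent}_\pi((f-\pi f)^2)+2\operatorname{Var}_\pi(f)$. Together with (6.2), it gives $\operatorname{Ent}_\pi(f^2)\le6s^{2+\eta}D(f)$. ∎

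### 6.2 Mixing times

*Proof of the upper bounds in Theorem 3.1.* Each plaquette move has probability $\Theta(1/n)$, and every state has stationary probability $e^{-O(n)}$. Theorems 2.2 and 3.2 give the bound for $\mathcal M(\mathcal P)$.

For a function $F$ of the plaquette spins, let $D'(F)$ be the sum over plaquettes of the mean squared change under a spin flip. Put $f(X)=\mathbb E[F^2\mid X]^{1/2}$. Flipping the spin at $P$ maps the fiber over $X$ bijectively to the fiber over $X\oplus P$. Minkowski's inequality then gives $D(f)\le D'(F)$.

The linear relations among the plaquettes of a box are generated by the boundaries of its 3-cubes. So adding each such boundary independently with probability $1/2$ produces the uniform law on a fiber. A cube boundary consists of six plaquettes, and the hypercube inequality gives $\mathbb E\operatorname{Ent}(F^2\mid X)\le CD'(F)$. Thus $\operatorname{Ent}(F^2)\le s^{2+o(1)}D'(F)$, and Theorem 2.2 applies. ∎

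*Proof of Corollary 3.1.* Passing from $G_{j-1}(s)$ to $G_j(s)$ increases the dimension of the cycle space by $(s-1)|E(G_{j-1}(s))|$. This is the number of members of $\mathcal B_0$ whose larger direction is $j$. Hence $|\mathcal B_0|=\dim\mathcal E$.

Take a plaquette in directions $i<j$, and slide it to $x_k=0$ for $k=d,d-1,\dots,j+1$, in that order. Each unit slide adds the four side faces of a 3-cube, and these belong to $\mathcal B_0$. The final plaquette also belongs to $\mathcal B_0$. So $\mathcal B_0$ spans $\mathcal E$ and is a basis.

This writes each plaquette as a sum of $O(s)$ basis elements, with every partial sum having $O(1)$ edges. Slides do not change the first two coordinates, so each basis element is used $O(s^{d-2})$ times in total. By Cauchy–Schwarz,
$$D(f)\le O(s^{d-1})\sum_{P\in\mathcal B_0}\pi\big((\nabla_Pf)^2\big).$$
Apply Theorems 3.2 and 2.2. ∎

## 7 The Lower Bound

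We show that the area enclosed by large components cannot change quickly. Let $\ell=\lceil\log^2n\rceil$. Let $\operatorname{vol}(X)$ be the number of vertices in components of $X$ with more than $\ell$ vertices.

**Lemma 7.1.** *For some $c>0$ and all large $s$, $\pi(e^{c\operatorname{vol}})\le2$. Moreover, $\pi(\operatorname{vol}>0)=o(1)$.*

*Proof.* Since $X\subseteq\omega$, we have $\operatorname{vol}(X)\le\operatorname{vol}(\omega)$. Reveal the clusters of $\omega$ one at a time. At each stage the unrevealed part has a free random-cluster law. By Theorem 2.1(3), for small $c$ each of the at most $n$ clusters contributes a factor at most $1+e^{-\Omega(\ell)}$ to the exponential moment. The second claim is a union bound. ∎

Project an even subgraph onto the first two coordinates, counting edges modulo $2$ and discarding edges in other directions. The result is even, so it is the sum of a unique set of faces of $G_2(s)$. Call the number of these faces the *area*. Area is subadditive under $\oplus$, and a connected even subgraph on $k$ vertices has area at most $k^2$.

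Let $X^{\rm big}$ be the union of the components of $X$ with more than $4\ell$ vertices, and let $\Phi(X)$ be its area.

**Lemma 7.2.** *We have $|\nabla_P\Phi|=O(\ell^2)$, and at most $O(\operatorname{vol}(X))$ plaquettes have $\nabla_P\Phi(X)\neq0$. For large $s$, $\pi(\Phi\ge s^2/2)\ge\lambda^{4s}/2$.*

*Proof.* Let $\gamma$ be a cycle. Components disjoint from $\gamma$ are the same in $X$ and in $X\oplus\gamma$. So $X^{\rm big}\oplus(X\oplus\gamma)^{\rm big}\oplus\gamma$ is a sum of at most $2|\gamma|$ components, each with at most $4\ell$ vertices. Its area is $O(|\gamma|\ell^2)$. Taking $\gamma=P$ gives the first claim.

If $P$ meets only components with at most $\ell$ vertices, then adding $P$ leaves $X^{\rm big}$ unchanged. This gives the second claim.

For the third, let $\gamma$ be the perimeter of the square $x_3=\dots=x_d=0$. If $\operatorname{vol}(X)=0$, then $\Phi(X\oplus\gamma)\ge(s-1)^2-O(s\ell^2)$. Also $\pi(X\oplus\gamma)\ge\lambda^{4s}\pi(X)$. Now use Lemma 7.1. ∎

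*Proof of the lower bounds in Theorem 3.1.* Since $\mathcal M_{\rm spin}$ projects onto $\mathcal M(\mathcal P)$, it suffices to treat the latter. Let $T=\lfloor ns^2/\ell^5\rfloor$, and suppose $\tau\le T$. Run the chain $X_0,\dots,X_T$ in stationarity. From any starting state, $\Phi(X_T)=0$ with probability at least $1/2$. Hence
$$\Pr\big(\Phi(X_0)-\Phi(X_T)\ge s^2/2\big)\ge\lambda^{4s}/4.\tag{7.1}$$

We bound this probability from above by the forward–backward martingale method of Lyons and Zheng [21]. Put $g=\mathsf P\Phi-\Phi$, and
$$M=\sum_{i=0}^{T-1}\big(\Phi(X_{i+1})-\Phi(X_i)-g(X_i)\big),\qquad M^*=\sum_{i=1}^{T}\big(\Phi(X_{i-1})-\Phi(X_i)-g(X_i)\big).$$
By reversibility, these are sums of martingale differences in forward and reversed time, respectively. Their increments are $O(\ell^2)$, and
$$M^*-M=2\big(\Phi(X_0)-\Phi(X_T)\big)+O(\ell^2).$$
On the event in (7.1), one of $M^*$ and $-M$ is therefore at least $s^2/3$.

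By Lemma 7.1, $\operatorname{vol}(X_i)\le C_2s$ for all $i\le T$, except with probability at most $2(T+1)e^{-cC_2s}$. In that case, by Lemma 7.2, the conditional variances of either martingale sum to $O(T\ell^4s/n)=O(s^3/\ell)$.

Freedman's inequality [10] says that a martingale with increments bounded by $h$ reaches $y$, with total conditional variance at most $V$, with probability at most $\exp(-y^2/(2V+2hy))$. So the left side of (7.1) is at most
$$2(T+1)e^{-cC_2s}+2e^{-\Omega(s\ell)}.$$
For a large constant $C_2$ and large $s$, this contradicts (7.1). ∎

## 8 Conclusions and Future Work

Below the critical point, the 4-cycle chain on a box mixes in $s^{2+o(1)}$ sweeps in every dimension, without leaving the even subgraphs. We have not removed the factor $s^{o(1)}$, and our bounds are not uniform as $\lambda\uparrow\lambda_c(d)$.

The proof needs $\xi$ to be a norm, so it says nothing for $\lambda\ge\lambda_c(d)$. It also does not cover the torus: there a strand can wind without turning, and the iteration leading to (5.5) has no last hyperplane. The most interesting next step is to find a substitute for the conservation law at $\lambda_c(3)$, where it might give polynomial mixing for the critical gauge theory.
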